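\documentclass[runningheads]{llncs}

\usepackage{amsfonts,amsmath}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\xv{\mathbf{x}}
\def\yv{\mathbf{y}}
\def\uv{\mathbf{u}}
\def\vv{\mathbf{v}}
\def\LC{\mathcal{L}}
\def\WC{\mathcal{W}}
\def\eps{\epsilon}
\newcommand{\T}{\mathrm{T}}

\begin{document}
\title{A Short Proof of the Risk Bound for Sparse Group Inductive Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Sparse Group Inductive Matrix Completion}
\institute{}
\maketitle

\begin{abstract}
  We revisit the risk bound of Nazarov, Shirokikh, Burkina, Fedonin and Panov for inductive matrix completion under group-lasso constraints. The usual derivation of such a bound combines the bounded differences inequality, symmetrization and the contraction principle. We replace all three by one short induction on the sample size, which directly estimates the probability that some matrix of large risk fits every observation. One moment computation then covers both dense and sparse side features. The proof is self-contained and gives all three inequalities of the original theorem, with smaller constants and with a confidence term of order \(1/m\) instead of \(1/\sqrt{m}\) for \(m\) observations.
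\end{abstract}

\section{Introduction}
\label{sec:intro}
  In \textit{inductive matrix completion} (IMC) the missing entries of a matrix are predicted by a bilinear function of features attached to its rows and columns~\cite{Xu2013,Chiang2015}. Many of these features may be irrelevant. To discard them, Nazarov et al.~\cite{Nazarov2018} factorize the coefficient matrix and control the group-lasso norms of both factors. Their main theorem says that, if the features explain the matrix exactly, the risk after \(m\) observations is of order \(1/\sqrt{m}\) and depends only logarithmically on the number of features. If the feature vectors are sparse, only the numbers of their non-zero coordinates enter the logarithm.

  The theorem is deduced in~\cite{Nazarov2018} from general results that compare the empirical and the expected risk of every predictor in a class. However, it only concerns predictors whose empirical risk is zero. For a finite class this case is easy: a predictor of risk at least \(\gamma\) fits \(m\) observations with probability at most \(e^{-m\gamma}\), so some member of a set \(K\) of such predictors does so with probability at most \(\exp(\ln|K| - m\gamma)\).

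  In this paper we prove an inequality of the same form for infinite \(K\), with a mean width of \(K\) in place of \(\ln|K|\). Our contribution is as follows:
  \begin{itemize}
    \item We obtain this inequality by conditioning on a single observation (Lemma~\ref{lemma:survival}). The argument gives the exponential tail directly and needs no concentration inequality, symmetrization or contraction theorem.

    \item We deduce the full main theorem of~\cite{Nazarov2018} from one estimate, which is stronger than each of its three statements. Only elementary inequalities, such as those of Jensen and Cauchy--Schwarz, are taken for granted.
  \end{itemize}
  Section~\ref{sec:related_work} reviews the earlier proofs and the ideas we borrow. Section~\ref{sec:problem} describes the model, Section~\ref{sec:theory} states the result, and Section~\ref{sec:conclusion} discusses its scope. The complete proof is in Appendix~\ref{sec:tools}.

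\subsection{Related work}
\label{sec:related_work}
  The paper~\cite{Nazarov2018} embeds the factorized model in an \(\ell_1\) ball of linear predictors, and we keep this reduction. It then quotes a risk bound going back to~\cite{Bartlett2002} and two estimates of Rademacher complexity from~\cite{Maurer2012}. The risk bound rests on the bounded differences inequality, symmetrization and contraction. The complexity estimates use bounded differences again, followed by a union bound and integration of the tails. The shortest earlier route known to us is that of~\cite{Kakade2008} and~\cite[Chapter~26]{Shalev2014}. It simplifies the complexity estimate, but it keeps the three tools behind the risk bound and does not give the refinement for sparse features. Recent expositions still proceed by concentration and symmetrization~\cite[Theorem~9.5]{Bandeira2026}. The short arguments of~\cite{Raginsky2026} avoid these tools, but their results on interpolation concern particular solutions (of minimum norm or maximum margin) and yield risk bounds in expectation. Confidence terms of order \(1/m\) in the zero error case are known through Talagrand's concentration inequality~\cite{Koltchinskii2000}, so we claim no novelty for this rate.

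  Our argument draws on several known ideas. The finite class estimate above is the Occam bound of~\cite{Blumer1987}. A Rademacher average over the remaining rounds is used as a potential in online learning~\cite{Rakhlin2012}, and the maximizer of a random linear function is the perturbed leader of~\cite{Kalai2005}. The comparison of two maximizers in~\eqref{eq:two_point} adapts the basic step in the proof of the contraction principle~\cite{Ledoux1991,Meir2003}. Proving an exponential inequality by induction on the number of coordinates is the method of~\cite{Talagrand1995}. What we add is to apply the potential to the set of bad predictors that still fit the data. This set can only shrink, and its monotonicity takes the place of concentration. We are not aware of an earlier appearance of Lemma~\ref{lemma:survival} or of its proof. Lemma~\ref{lemma:max} is the standard exponential moment bound for a maximum~\cite{Massart2000}, with the constant term subtracted as in intrinsic dimension inequalities for random matrices~\cite{Hsu2011,Minsker2011,Martinez2026}.

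\section{The sparse group completion problem}
\label{sec:problem}
  Let \(M \in \RR^{n_1 \times n_2}\) be the matrix to be completed, and let \(\xv_i \in \RR^{d_1}\) and \(\yv_j \in \RR^{d_2}\) be the features of row \(i\) and column \(j\). Factors \(U \in \RR^{d_1 \times k}\) and \(V \in \RR^{d_2 \times k}\) predict the entry \(\omega = (i, j)\) by
  \[
    \xv_i^\T U V^\T \yv_j = \langle W, Z_\omega \rangle,
    \qquad W = U V^\T, \quad Z_\omega = \xv_i \yv_j^\T,
  \]
  where \(\langle \cdot, \cdot \rangle\) is the entrywise inner product. For a loss function \(\LC\) we abbreviate \(\ell_\omega(W) = \LC(M_\omega, \langle W, Z_\omega \rangle)\). We write \(\|A\|_{2,1}\) for the sum of the Euclidean norms of the rows of \(A\), and \(\|A\|_{1,1}\) and \(\|A\|_\infty\) for the sum and the maximum of the absolute values of its entries.

  Fix a pair \((\hat{U}, \hat{V})\) minimizing the total loss over all entries of \(M\), and put \(U_{2,1} = \|\hat{U}\|_{2,1}\), \(V_{2,1} = \|\hat{V}\|_{2,1}\). Given observed positions \(\omega_1, \dots, \omega_m\), the estimator analyzed in~\cite{Nazarov2018} is any solution \((U^*, V^*)\) of
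  \begin{equation}
  \label{eq:problem}
    \min_{U, V} \sum_{t = 1}^{m} \ell_{\omega_t}(U V^\T)
    \quad \text{subject to} \quad
    \|U\|_{2,1} \le U_{2,1}, ~~ \|V\|_{2,1} \le V_{2,1}.
  \end{equation}
  The products \(U V^\T\) of feasible pairs form a compact set, which we denote by \(\WC\).

\section{Theoretical analysis}
\label{sec:theory}
  In this section we state the risk bound for ``perfect'' features. The assumptions are those of~\cite[Section~4.1 and Appendix~B]{Nazarov2018}:
  \begin{enumerate}
    \item The positions \(\omega_1, \omega_2, \dots\) are independent copies of a random index pair \(\omega\) with an arbitrary distribution.
    \item The features satisfy \(\|\xv_i\|_\infty \le 1\) and \(\|\yv_j\|_\infty \le 1\).
    \item The loss has values in \([0, 1]\) and is \(L\)-Lipschitz in the prediction. We need this only for \(W, W' \in \WC\):
    \begin{equation}
    \label{eq:loss}
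      0 \le \ell_\omega(W) \le 1,
      \qquad
      |\ell_\omega(W) - \ell_\omega(W')| \le L \, |\langle W - W', Z_\omega \rangle|.
    \end{equation}
    \item The problem is realizable: \(\ell_\omega(\hat{U} \hat{V}^\T) = 0\) for all \(\omega\).
  \end{enumerate}
  The expected risk is \(R(W) = \EE_\omega \ell_\omega(W)\).

  Let \(\hat{U}\) and \(\hat{V}\) have at most \(s_1\) and \(s_2\) non-zero rows, and set \(u_\infty = \|\hat{U}\|_\infty\), \(v_\infty = \|\hat{V}\|_\infty\). Let every \(\xv_i\) have at most \(r_1\) and every \(\yv_j\) at most \(r_2\) non-zero coordinates, where \(1 \le r_1 \le d_1\) and \(1 \le r_2 \le d_2\). This is no restriction, since \(s_1 = r_1 = d_1\) and \(s_2 = r_2 = d_2\) are allowed. The following theorem is proved in Appendix~\ref{sec:proof}.

  \begin{theorem}
  \label{theorem:main}
    Let Assumptions 1--4 hold and let \(\delta \in (0, 1)\). With probability at least \(1 - \delta\), for every solution \((U^*, V^*)\) of~\eqref{eq:problem} the matrix \(W^* = U^* (V^*)^\T\) satisfies
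    \begin{equation}
    \label{eq:main}
      R(W^*) \le U_{2,1} V_{2,1} L \frac{2^{3/2}}{\sqrt{m}} \sqrt{\ln(2 r_1 r_2)} + \frac{2 \ln(1/\delta)}{m}.
    \end{equation}
    On the same event, with \(\Delta = \sqrt{9 \ln(2/\delta) / (2m)}\),
    \begin{align}
      R(W^*) &\le U_{2,1} V_{2,1} L \frac{2^{3/2}}{\sqrt{m}} \Bigl(2 + \sqrt{\ln(d_1 d_2)}\Bigr) + \Delta,
      \label{eq:first} \\
      R(W^*) &\le s_1 s_2 k u_\infty v_\infty L \frac{2^{3/2}}{\sqrt{m}} \Bigl(2 + \sqrt{\ln(d_1 d_2)}\Bigr) + \Delta,
      \label{eq:second} \\
      R(W^*) &\le s_1 s_2 k u_\infty v_\infty L \frac{2^{3/2}}{\sqrt{m}} \Bigl(2 + \sqrt{\ln(r_1 r_2)}\Bigr) + \frac{2L}{\sqrt{m}} + \Delta.
      \label{eq:third}
    \end{align}
  \end{theorem}
  Inequalities~\eqref{eq:first}--\eqref{eq:third} are the three statements of~\cite[Theorem~1]{Nazarov2018}. For bounded \(L\), \(u_\infty\) and \(v_\infty\), inequality~\eqref{eq:main} shows that
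  \[
    O\bigl(s_1^2 s_2^2 k^2 \ln(2 r_1 r_2) / \varepsilon^2 + \ln(1/\delta) / \varepsilon\bigr)
  \]
  observations suffice for risk \(\varepsilon\). The original bounds give \(\ln(2/\delta) / \varepsilon^2\) as the second summand.

\section{Conclusions}
\label{sec:conclusion}
  We have derived the risk bound for sparse group IMC by following the set of bad matrices that fit the data, one observation at a time. Neither the loss nor the feasible set has to be convex. The argument does rely on zero empirical loss, which is part of the setting of the theorem. Unlike the classical uniform bounds, it says nothing about predictors with positive empirical loss, and we do not treat the separate result of~\cite{Nazarov2018} on imperfect features. An equally short argument for that situation is a natural next question.

\appendix

\section{Tools for the proof}
\label{sec:tools}
  Let \(\eps_1, \eps_2, \dots\) be independent uniform signs, independent of the positions, and let \(S_n = \sum_{t = 1}^{n} \eps_t Z_{\omega_t}\), with \(S_0 = 0\). All random variables below take finitely many values, so every expectation is a finite sum.

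  \begin{definition}
    For \(K \subset \WC\), let \(p_n(K)\) be the probability that some \(W \in K\) has \(\ell_{\omega_t}(W) = 0\) for all \(t \le n\). For non-empty compact \(K\), define its scaled support function and its width by
    \[
      h_K(A) = L \max_{W \in K} \langle W, A \rangle,
      \qquad
      w_n(K) = \EE \, h_K(S_n).
    \]
  \end{definition}

  The first lemma says that a set of bad matrices is unlikely to survive the sample unless it is wide.

  \begin{lemma}
  \label{lemma:survival}
    Let \(K \subset \WC\) be non-empty and compact, and let \(R(W) \ge \gamma\) for all \(W \in K\). Then for all \(n \ge 0\)
    \[
      p_n(K) \le \exp\bigl(w_n(K) - n \gamma / 2\bigr).
    \]
  \end{lemma}

  \begin{proof}
    We use induction on \(n\), for all such \(K\) at once. For \(n = 0\) both sides equal \(1\). Assume the claim for \(n\), and put \(K_\omega = \{W \in K \colon \ell_\omega(W) = 0\}\), a compact subset of \(K\). Conditioning on \(\omega_{n+1}\) gives \(p_{n+1}(K) = \EE_\omega \, p_n(K_\omega)\).

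    For each value of \(S_n\) choose a maximizer \(W = W(S_n)\) of \(\langle \cdot, S_n \rangle\) over \(K\). For a fixed position \(\omega\) define the number
    \[
      b_\omega = \EE \bigl[ h_K(S_n + Z_\omega) + h_K(S_n - Z_\omega) - 2 h_K(S_n) - \ell_\omega(W) \bigr],
    \]
    where the expectation is over \(S_n\). Since \(h_K\) is convex and \(\ell_\omega \le 1\), we have \(b_\omega \ge -1\). Since \(W\) lies in \(K\) and does not depend on \(\omega\), we have \(\EE_\omega \ell_\omega(W) \ge \gamma\), and therefore
    \begin{equation}
    \label{eq:mean}
      \tfrac12 \EE_\omega b_\omega \le w_{n+1}(K) - w_n(K) - \gamma / 2.
    \end{equation}

    Suppose that \(K_\omega\) is non-empty, and let \(W'\) maximize \(\langle \cdot, S_n \rangle\) over \(K_\omega\). Insert one of \(W, W'\) in the maximum defining \(h_K(S_n + Z_\omega)\), and the other in that defining \(h_K(S_n - Z_\omega)\). The better of the two orders gives
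    \begin{equation}
    \label{eq:two_point}
      h_K(S_n + Z_\omega) + h_K(S_n - Z_\omega)
      \ge h_K(S_n) + h_{K_\omega}(S_n) + L \, |\langle W - W', Z_\omega \rangle|.
    \end{equation}
    The last term is at least \(\ell_\omega(W)\), by~\eqref{eq:loss} and \(\ell_\omega(W') = 0\). Taking the expectation over \(S_n\), we get \(w_n(K_\omega) \le w_n(K) + b_\omega\). Also \(w_n(K_\omega) \le w_n(K)\), because \(K_\omega \subset K\).

    For \(b \ge -1\) we have \(e^{\min\{0, b\}} \le 1 + b/2\). Indeed, this is clear for \(b \ge 0\) and for \(b = -1\), and follows by convexity in between. The induction hypothesis for \(K_\omega\) thus yields
    \[
      p_n(K_\omega) \le e^{w_n(K) - n\gamma/2} \, (1 + b_\omega / 2).
    \]
    This also holds for empty \(K_\omega\), as the left side is then \(0\). Averaging over \(\omega\) and using \(1 + x \le e^x\) and~\eqref{eq:mean}, we obtain
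    \[
      p_{n+1}(K)
      \le \exp\bigl(w_n(K) - n\gamma/2 + \tfrac12 \EE_\omega b_\omega\bigr)
      \le \exp\bigl(w_{n+1}(K) - (n+1)\gamma/2\bigr),
    \]
    which completes the induction. \qed
  \end{proof}

  The second lemma will bound the width. By Assumption~2 the entries of each \(Z_\omega\) lie in \([-1, 1]\), and at most \(q = r_1 r_2\) of them are non-zero.

  \begin{lemma}
  \label{lemma:max}
    \(\EE \|S_m\|_\infty \le \sqrt{2 m \ln(2q)}\).
  \end{lemma}

  \begin{proof}
    Let \(\lambda > 0\) and let \(\alpha\) index the matrix entries. Symmetry of \(S_m\), independence and Jensen's inequality give
    \[
      \EE \cosh(\lambda S_m^\alpha)
      = \EE \, e^{\lambda S_m^\alpha}
      = \bigl(\EE_\omega \cosh(\lambda Z_\omega^\alpha)\bigr)^m
      \le \EE_\omega \cosh^m(\lambda Z_\omega^\alpha).
    \]
    Bounding the largest of the non-negative numbers \(\cosh(\lambda S_m^\alpha) - 1\) by their sum, we get
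    \[
      \EE \cosh(\lambda \|S_m\|_\infty) - 1
      \le \EE_\omega \sum_\alpha \bigl(\cosh^m(\lambda Z_\omega^\alpha) - 1\bigr)
      \le q \bigl(e^{m \lambda^2 / 2} - 1\bigr),
    \]
    because zero entries contribute nothing and \(\cosh x \le e^{x^2/2}\). Since \(q \ge 1\), Jensen's inequality now gives
    \[
      e^{\lambda \EE \|S_m\|_\infty} \le 2 \, \EE \cosh(\lambda \|S_m\|_\infty) \le 2 q \, e^{m \lambda^2 / 2}.
    \]
    Take logarithms and set \(\lambda = \sqrt{2 \ln(2q) / m}\). \qed
  \end{proof}

\subsection{Proof of Theorem~\ref{theorem:main}}
\label{sec:proof}
  Put \(B = U_{2,1} V_{2,1}\). As observed in~\cite{Nazarov2018}, if a feasible pair \(U, V\) has rows \(\uv_a, \vv_c\), then by the Cauchy--Schwarz inequality
  \[
    \|U V^\T\|_{1,1} = \sum_{a, c} |\langle \uv_a, \vv_c \rangle| \le \sum_{a, c} \|\uv_a\|_2 \|\vv_c\|_2 \le B.
  \]
  Let \(\gamma\) be the right side of~\eqref{eq:main}, so that \(m\gamma/2 = L B \sqrt{2m \ln(2q)} + \ln(1/\delta)\), and consider the compact set \(K = \{W \in \WC \colon R(W) \ge \gamma\}\). If \(K\) is empty, then~\eqref{eq:main} always holds. Otherwise Lemma~\ref{lemma:max} gives
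  \[
    w_m(K) \le L B \, \EE \|S_m\|_\infty \le L B \sqrt{2 m \ln(2q)},
  \]
  and Lemma~\ref{lemma:survival} gives \(p_m(K) \le \delta\). The pair \((\hat{U}, \hat{V})\) is feasible and has zero loss, so every solution of~\eqref{eq:problem} has \(\ell_{\omega_t}(W^*) = 0\) for all \(t \le m\). Hence, with probability at least \(1 - \delta\), no solution has \(W^* \in K\). This proves~\eqref{eq:main}.

  It remains to compare the bounds. Since \(R \le 1\), the term \(\tau = 2 \ln(1/\delta) / m\) in~\eqref{eq:main} may be replaced by \(\min\{1, \tau\} \le \sqrt{\tau} \le \Delta\). Moreover,
  \[
    \sqrt{\ln(2 r_1 r_2)} \le 2 + \sqrt{\ln(r_1 r_2)} \le 2 + \sqrt{\ln(d_1 d_2)},
  \]
  and~\eqref{eq:first} follows. Finally, the rows of \(\hat{U}\) and \(\hat{V}\) have Euclidean norms at most \(\sqrt{k} \, u_\infty\) and \(\sqrt{k} \, v_\infty\), respectively. Thus \(B \le s_1 s_2 k u_\infty v_\infty\), which gives~\eqref{eq:second} and~\eqref{eq:third}. \qed

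\end{document}
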